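\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\lres}{\ell_{\rm res}}

\begin{document}

\title{Capturing traveling photons of unknown temporal wavepackets with a single tunable resonator and measurement feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A resonator with a tunable coupling can absorb a light pulse whose shape is known in advance. We determine how many photons are lost when the shape is unknown and the coupling is tuned by measuring the reflected light, assuming lossless components and ideal, delay-free feedback. For any known ensemble of field states with finite mean photon number $N$, the least mean loss under heterodyne feedback equals the Wehrl entropy of the ensemble in excess of the vacuum value, to within $\ln(1+N)$. For an $N$-photon Fock state with an unknown wavepacket in a given space of dimension $d\geq2$, the least worst-case loss is $(1+o(1))(d-1)\ln(1+N/d)$ as $N\to\infty$. For stationary thermal light with a bounded, integrable occupation spectrum $n(\omega)$, the best capture rate is $\int[n-\ln(1+n)]\,d\omega/2\pi$. Neither of the last two values can be improved by an adaptive passive linear network storing the light in one mode, whatever measurements it makes on the light that it releases.
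\end{abstract}

\section{Introduction}

A node of a quantum network receives information by absorbing a traveling field into a stationary system. Since the work of Cirac, Zoller, Kimble and Mabuchi \cite{CZKM97}, the standard way to do this has been to modulate the node so that the light leaking out of it cancels the light reflected from it \cite{FYL00,Kor11}. This requirement is known as the zero-dynamics principle \cite{YJ14}, and the tunable couplings that it calls for exist in superconducting circuits \cite{Yin13}. Nurdin, James and Yamamoto \cite{NJY16} showed that one resonator perfectly absorbs a photon with an arbitrary wavepacket $\xi$ if its coupling is
\begin{equation}
\gamma(t)=-\frac{\xi(t)}{\sqrt{\int_0^t|\xi(s)|^2ds}}. \label{eq:NJY}
\end{equation}
Later work has addressed the effect of a bound on the coupling \cite{WJ25}. All of these schemes need to know $\xi$.

The need is a real one. By the brightness theorem for waves \cite{ZHM19,Mil26}, a passive linear system with a fixed schedule cannot put more photons into one mode than the most occupied input mode contains on average. If $\xi$ is an unknown element of a $d$-dimensional space, only a fraction $1/d$ of the light can be guaranteed. However, \eqref{eq:NJY} depends on $\xi$ causally, and any mistuning shows up in the reflected field. So one may try to learn the wavepacket from the reflection while it is being absorbed. Every photon used for learning is then lost. In this paper we determine how many such photons are needed.

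It is known that measurement can circumvent the brightness theorem. Self-configuring interferometers align themselves to a coherent beam by monitoring their dark ports \cite{Mil13}. Photonic Maxwell demons tap thermal beams and act on the result \cite{Vid16,Hlo24}. The closest work is that of Opatrn\'y, Misra and Kurizki \cite{OMK21}, who tap and homodyne a thermal mode with $n$ photons and extract about $n-4\sqrt n$ of them as work, after charging for their local oscillators. These works analyze particular schemes. We are not aware of an earlier determination of the optimum over all measurements and feedback laws.

We obtain three results, all for ideal components. The figure of merit is the mean number of input photons that are not stored. Local oscillator photons and the cost of classical processing are not counted.
\begin{enumerate}
\item For every known field state $\rho$ with finite mean photon number $N$, an initially empty resonator with heterodyne feedback can lose arbitrarily little more than $W(\rho)$ photons, where $W$ is the Wehrl entropy in excess of its vacuum value. No heterodyne scheme with one storage mode loses fewer than $W(\rho)-\ln(1+N)$ (Theorem \ref{thm:wehrl}). Ignorance of the wavepacket is described by taking $\rho$ to be a mixture.
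\item On thermal light with mode occupations $n_1\geq n_2\geq\cdots$, every adaptive passive linear network with $M$ storage modes loses at least $\sum_{i>M}\ln(1+n_i)$ photons, even with arbitrary collective measurements on the released light (Theorem \ref{thm:converse}). The single resonator achieves $\sum_{i\geq1}\ln(1+n_i)$. This gives the exact capture rate for stationary thermal light.
\item For $N$ photons sharing an unknown wavepacket, we find the least worst-case loss of such networks with one storage mode as $N\to\infty$, and the single resonator achieves it (Theorem \ref{thm:fock}). It is asymptotic to $(d-1)\ln(1+N/d)$ for a given $d$-dimensional space of wavepackets, $d\geq2$. It is asymptotic to $(12\,\Omega^2T^2N/\pi^2)^{1/3}$ for wavepackets on $[0,T]$ with $\int_0^T|\dot\xi|^2dt\leq\Omega^2$.
\end{enumerate}

The feedback law applies the zero-dynamics principle to conditional expectations. Its analysis uses the link between causal estimation and relative entropy found by Duncan \cite{Dun70}, which Tsang \cite{Tsa13} extended to quantum filters. The lower bound starts from the uncertainty relation behind the optimality of heterodyne estimation \cite{YL73}, and applies it along each measurement history.

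Section \ref{sec:prelim} defines the Wehrl entropy and the two classes of absorbers. Sections \ref{sec:res}, \ref{sec:converse} and \ref{sec:fock} prove the three results in turn, with examples, and Section \ref{sec:concl} concludes. An appendix derives the form of the likelihood for a general measurement.

\section{Preliminaries}
\label{sec:prelim}

\noindent\textbf{Notation.} We write $\imath=\sqrt{-1}$. A star denotes a complex conjugate or the adjoint of a mode operator, and a dagger denotes the adjoint of a map on amplitudes. Logarithms are natural. Densities on $\mathbb{C}^m$ are taken with respect to $dz=\pi^{-m}d^{2m}z$, so that the standard complex Gaussian density is $\phi(z)=e^{-|z|^2}$.

\subsection{Field states and the Wehrl entropy}

The input is a boson field with one-particle space $L^2(\mathbb{R}_+;\mathbb{C})$, annihilation process $A(t)$ and number operator $\hat N$ \cite{HP84}. We write $|\alpha\rangle$ for the coherent state with amplitude $\alpha$, and $|N_\xi\rangle$ for the state of $N$ photons in the normalized wavepacket $\xi$. All states $\rho$ have finite mean photon number $N=\Tr\rho\hat N$. The coherence operator $\Gamma$ of $\rho$ is defined by $\langle f,\Gamma g\rangle=\Tr\rho\,A(g)^*A(f)$, where $A(f)=\int f^*dA$. It is positive with trace $N$.

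Let $V$ be an $m$-dimensional space of wavepackets, and let $\rho_V$ be the reduced state of these modes, with photon number $N_V$ and coherence matrix $\Gamma_V$. Heterodyne detection of these modes has the outcome density $Q(z)=\langle z|\rho_V|z\rangle$. Put
\[
W(\rho_V)=-\int Q\ln Q\,dz-m,\qquad D(\rho_V)=\int Q\ln\frac Q\phi\,dz=N_V-W(\rho_V).
\]
Lieb's theorem \cite{Lie78,Car91} states that $W(\rho_V)\geq0$. The second moment matrix of $Q$ is $I+\Gamma_V$, so the Gaussian maximum entropy bound gives $W(\rho_V)\leq\ln\det(I+\Gamma_V)$. The relative entropy $D(\rho_V)$ increases with $V$, and we define
\[
D(\rho)=\sup_VD(\rho_V),\qquad W(\rho)=N-D(\rho).
\]
Passing to the limit along increasing $V$ gives
\begin{equation}
0\leq W(\rho)\leq\ln\det(I+\Gamma). \label{eq:Wbounds}
\end{equation}
Adding vacuum modes changes neither $D$ nor $W$. As a supremum of relative entropies, $D$ is lower semicontinuous in trace norm.

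\subsection{A tunable resonator with heterodyne feedback}

The device is the system $(I,\gamma(t)a,0)$ of \cite{NJY16}, where $a$ is an oscillator that starts in its vacuum state. Its Heisenberg equation and output field are
\begin{equation}
da=-\tfrac12|\gamma|^2a\,dt-\gamma^*dA,\qquad dY=\gamma a\,dt+dA. \label{eq:qsde}
\end{equation}
A \emph{feedback law} uses finitely many consecutive time intervals. On each interval it selects a bounded function $\gamma$ and one temporal mode of the output, both determined by earlier outcomes, and it heterodynes that mode. After the last interval $\gamma=0$. An initial random choice among finitely many such laws is allowed.

The \emph{loss} $\ell(\rho)$ of a law is $N$ minus the mean number of photons finally in the resonator. We write $\lres(\rho)$ for the infimum of the loss over feedback laws.

\subsection{Adaptive passive absorbers}

Our lower bounds apply to a larger class. An \emph{adaptive passive absorber} starts with the entire input field and any number of vacuum ancillas, and runs for a finite number $J$ of rounds. In round $j$ it applies a passive linear unitary and permanently releases some modes. A fixed finite number of these go to an observer, and the others are discarded. The observer makes an arbitrary measurement, possibly using a quantum memory kept from earlier rounds, and returns a classical outcome $y_j$. All choices may depend measurably on $y_{<j}=(y_1,\dots,y_{j-1})$. At the end, $M$ storage modes remain.

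The loss is the mean number of photons released, and $\ell_M(\rho)$ denotes its infimum over this class. A feedback law is such an absorber, so $\ell_1\leq\lres$. The class also permits delay lines, multiple passes and any number of intermediate resonators.

For the input $|\alpha\rangle$, the modes released in round $j$ are in a coherent state $|C_j\alpha\rangle$ and the storage modes end in a coherent state $|B\alpha\rangle$. The linear map $C_j$ is determined by $y_{<j}$, and along every history
\begin{equation}
\sum_{j=1}^JC_j^\dagger C_j+B^\dagger B=I,\qquad \operatorname{rank}B\leq M. \label{eq:passive}
\end{equation}
The loss of any absorber is the expectation of a quadratic form lying between $0$ and $\hat N$. Hence
\begin{equation}
|\ell(\rho)-\ell(\rho')|\leq\bigl\|(1+\hat N)^{1/2}(\rho-\rho')(1+\hat N)^{1/2}\bigr\|_1 . \label{eq:cont}
\end{equation}

\section{Capturing an arbitrary field state with heterodyne feedback}
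\label{sec:res}

\begin{theorem}\label{thm:wehrl}
For every field state $\rho$ with mean photon number $N<\infty$,
\[
W(\rho)-\ln(1+N)\leq\lres(\rho)\leq W(\rho)\leq\ln\det(I+\Gamma).
\]
The lower bound also holds for every adaptive passive absorber with one storage mode whose observer heterodynes each mode that it receives.
\end{theorem}

The idea is that the relative entropy $D(\rho)$ is conserved, and is shared between the measurement record and the resonator. If the conditional mean of the output is held at zero, the record looks like vacuum noise. All of $D(\rho)$ then ends up in the resonator, which by Lieb's theorem must hold at least $D(\rho)$ photons.

\subsection{Solving the dynamics over one interval}

On an interval $[0,h]$, for $r\in\mathbb{C}$, choose
\begin{equation}
\gamma(t)=-\frac{r}{\sqrt{w(t)}},\qquad w(t)=h+|r|^2t. \label{eq:gamma}
\end{equation}
Write $a=a(0)$, $b=A(h)/\sqrt h$ and $c=(1+|r|^2)^{-1/2}$. Differentiating and using \eqref{eq:qsde} verifies that
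\[
\sqrt{w(t)}\,a(t)=\sqrt h\,a+r^*A(t),\qquad
\int_0^t\frac{dY}{w}=\frac{A(t)-rta/\sqrt h}{w(t)}.
\]
Therefore
\begin{equation}
a(h)=c(a+r^*b),\qquad o:=\frac{\sqrt h}{c}\int_0^h\frac{dY}{w}=c(b-ra). \label{eq:bs}
\end{equation}
So the interval acts as a beam splitter on $a$ and $b$, and we heterodyne its output $o$. If the other input modes of the interval are in vacuum, so are the other output modes.

\subsection{Determining $\gamma$ from the conditional zero dynamics}

Call a state \emph{elementary} if it has at most $n_*<\infty$ photons, all in the span of the indicator functions of finitely many consecutive intervals of equal length. Let $\sigma_y$ denote the final state of the resonator given the record $y$.

\begin{proposition}\label{prop:elem}
For every elementary $\rho$ and $\epsilon>0$ there is a feedback law with
$\ell(\rho)\leq W(\rho)-\E W(\sigma_y)+\epsilon$.
\end{proposition}

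\begin{proof}
\emph{The law.} Take a large integer $k$ and put $\theta=1/k$. Divide each of the given intervals into $k^5$ equal bins, and let $b_1,\dots,b_J$ be the constant modes of all the bins. Let $\langle\cdot\rangle_j$ denote expectation just before bin $j$, given $y_{<j}$, and put $m_j=\langle a\rangle_j$ and $\beta_j=\langle b_j\rangle_j$.

In the last $k^4$ bins of each interval, which we call idle, set $r_j=0$. In the other bins use \eqref{eq:gamma} with
\begin{equation}
r_j=\begin{cases}\beta_j/m_j,&|\beta_j|\leq\theta|m_j|,\\[2pt]
\theta\,e^{\imath(\arg\beta_j-\arg m_j)},&\text{otherwise,}\end{cases} \label{eq:law}
\end{equation}
where $0/0=0$ and $\arg0=0$. In the first case $\langle o_j\rangle_j=0$. In the second case we call the bin clipped, and $|\langle o_j\rangle_j|\leq|\beta_j|$.

\emph{Conservation of relative entropy.} Suppose that the resonator is heterodyned at the end, with outcome $v$. Beam splitters map coherent states to coherent states. Hence the density of $(y_1,\dots,y_J,v)$ is the $Q$ function of the initial state of $(a,b_1,\dots,b_J)$, evaluated at the point obtained by undoing the rotations \eqref{eq:bs} in reverse order.

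The $j$th rotation acts on two coordinates and depends only on $y_{<j}$, which it leaves fixed. By Fubini's theorem, the composite map is a bijection preserving Lebesgue measure. It preserves the norm, and so preserves relative entropy with respect to $\phi$. The chain rule gives
\[
D(\rho)=\sum_j\E D_j+\E D(\sigma_y),
\]
where $D_j$ is the value of $D$ for the state of $o_j$ given $y_{<j}$. Since $D(\sigma_y)=\Tr\sigma_ya^*a-W(\sigma_y)$, this says that
\begin{equation}
\ell(\rho)=W(\rho)-\E W(\sigma_y)+\sum_j\E D_j. \label{eq:balance}
\end{equation}
It remains to show that the last sum tends to zero as $k\to\infty$.

\emph{One bin.} Let $\nu_j=\langle o_j^*o_j\rangle_j$. Photon number is conserved, so $\sum_j\E\nu_j\leq n_*$. In an idle bin $o_j=b_j$ and $D_j\leq\nu_j$. The idle bins carry a fraction $1/k$ of the input photons, so they contribute at most $n_*/k$.

Before a bin that is not idle, the conditional state is supported on the subspace with at most $n_*$ photons in the following modes: the resonator, the constant mode on the rest of the current interval, and the constant modes of later intervals. This subspace is invariant under $a$ and $b_j$. At least $k^4$ bins of the current interval remain, so on this subspace
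\[
\|b_j\|^2\leq n_*/k^4,\qquad \|o_j\|^2\leq n_*(k^{-4}+\theta^2)\leq\delta:=2n_*/k^2 .
\]
Take $k$ large enough that $\delta\leq1$. We have $\nu_j\leq\delta$ and $\langle o_j^{*p}o_j^p\rangle_j\leq\delta^{p-1}\nu_j$ for $p\geq1$. By the Cauchy--Schwarz inequality,
\[
|\langle o_j^{*p}o_j^q\rangle_j|^2\leq\delta^{p+q-1}\nu_j\qquad(p+q\geq1).
\]

Define the complex Hermite polynomials by
\[
e^{\beta^*z+\beta z^*-|\beta|^2}=\sum_{p,q}\frac{\beta^{*p}\beta^q}{p!\,q!}H_{pq}(z).
\]
They are orthogonal in $L^2(\phi)$, with squared norms $p!\,q!$. The left side is $Q/\phi$ for the state $|\beta\rangle$. By normal ordering, a state of a mode $o$ with bounded photon number has $Q/\phi=\sum\langle o^{*p}o^q\rangle H_{pq}/(p!\,q!)$. Relative entropy is at most the $\chi^2$ divergence, so
\begin{equation}
D_j\leq\sum_{p+q\geq1}\frac{|\langle o_j^{*p}o_j^q\rangle_j|^2}{p!\,q!}\leq2|\langle o_j\rangle_j|^2+5\delta\nu_j . \label{eq:chi}
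\end{equation}
Here we used $\sum_{p+q\geq2}1/(p!\,q!)=e^2-3<5$.

\emph{Clipped bins.} Let $m_j'=c_j(m_j+r_j^*\beta_j)$ be the mean of the resonator after bin $j$, before $y_j$ is read. In an idle or unclipped bin, $|m_j'|=|m_j|/c_j\geq|m_j|$. In a clipped bin, $|m_j|<|\beta_j|/\theta$, $1-c_j\leq\theta^2/2$ and $c_j\geq1/\sqrt2$. Thus
\[
|m_j'|-|m_j|=c_j\theta|\beta_j|-(1-c_j)|m_j|\geq(c_j-\tfrac12)\theta|\beta_j|\geq\theta|\beta_j|/5 .
\]
Also $\E[m_{j+1}\mid y_{<j}]=m_j'$, so $\E|m_{j+1}|\geq\E|m_j'|$. Summing over $j$ and using $|m_{J+1}|\leq\sqrt{n_*}$ gives
\[
\E\sum_{j\text{ clipped}}|\beta_j|\leq5k\sqrt{n_*}.
\]
In these bins $|\beta_j|\leq\sqrt{n_*}/k^2$, so $\E\sum_{j\text{ clipped}}|\beta_j|^2\leq5n_*/k$. Combining this with \eqref{eq:chi} and the bound for idle bins,
\[
\sum_j\E D_j\leq\frac{11n_*}{k}+\frac{10n_*^2}{k^2}.
\]
The proposition follows from \eqref{eq:balance}.
\end{proof}

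At the start of an unclipped bin, \eqref{eq:gamma} and \eqref{eq:law} set $\gamma$ to minus the estimated input amplitude divided by the estimated resonator amplitude. This is \eqref{eq:NJY} with numerator and denominator replaced by their conditional expectations.

\subsection{Proof of Theorem \ref{thm:wehrl}}

\emph{Upper bound.} Let $\Pi_k$ project onto the states with at most $k$ photons, all in step functions on $[0,k]$ with mesh $2^{-k}$. These projections commute with $\hat N$ and increase to the identity. So the elementary states $\rho_k=\Pi_k\rho\Pi_k/\Tr\rho\Pi_k$ converge to $\rho$ in the norm of \eqref{eq:cont}. By Proposition \ref{prop:elem}, the inequality $W(\sigma_y)\geq0$, and lower semicontinuity of $D$,
\[
\lres(\rho)=\lim_k\lres(\rho_k)\leq\limsup_kW(\rho_k)\leq W(\rho).
\]

\emph{Lower bound.} Condition on any initial random choice. First suppose that all photons of $\rho$ lie in a finite-dimensional space $V$. Heterodyne the storage mode too, and let $x$ be the complete record. For the input $|\alpha\rangle$ with $\alpha\in V$, its density is $p_\alpha(x)=\phi(x-C(x)\alpha)$, where $C(x)$ is a contraction by \eqref{eq:passive}.

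Let $x\sim\phi$ and a standard complex Gaussian $\zeta\in V$ be independent, and put
\[
Z=C(x)^\dagger x+(I-C(x)^\dagger C(x))^{1/2}\zeta .
\]
Integrating over $\zeta$ gives
\[
\E\bigl[e^{2\operatorname{Re}Z^\dagger\alpha-|\alpha|^2}\bigm|x\bigr]=p_\alpha(x)/\phi(x).
\]
The right side has mean one for every $\alpha$, so $Z$ is standard Gaussian. The identity then says that the record can be simulated by heterodyning $V$, calling the outcome $Z$, and drawing $x$ from its conditional law given $Z$. A measurement is determined by its statistics on coherent states, so the simulation is valid for $\rho$ as well. Data processing, the chain rule and \eqref{eq:Wbounds} for one mode give
\[
D(\rho)\geq\E D(\sigma_y)\geq N-\ell(\rho)-\ln(1+N),
\]
where the last step also uses concavity of the logarithm.

For general $\rho$, apply this to $\rho_V$ tensored with the vacuum. Its stored photon number is at most $D(\rho)+\ln(1+N)$. These states converge to $\rho$ in trace norm as $V$ increases, and the stored photon number is lower semicontinuous. So the same bound holds for $\rho$. \qed

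\section{A brightness theorem for systems with feedback}
\label{sec:converse}

We now allow arbitrary measurements. Let $\alpha$ be a circular complex Gaussian amplitude with mean $\mu$ and trace-class covariance $K$. The mixture $\E|\alpha\rangle\langle\alpha|$ is displaced thermal light. For an adaptive passive absorber put
\[
\Lambda_j=\sum_{i\leq j}\|C_i\alpha\|^2,\qquad\Lambda=\Lambda_J .
\]
The loss is $\E\Lambda$, with the expectation taken over both $\alpha$ and the record.

\begin{theorem}\label{thm:converse}
Let $K$ have eigenvalues $n_1\geq n_2\geq\cdots$, and let $L=\sum_{i>M}\ln(1+n_i)$. Every adaptive passive absorber with $M$ storage modes satisfies
\begin{equation}
\E e^{-\lambda\Lambda}\leq\exp\Bigl(-\frac{\lambda L}{1+\lambda}\Bigr)\qquad\text{for all }\lambda>0. \label{eq:exp}
\end{equation}
In particular, its loss is at least $L$.
\end{theorem}

\subsection{An uncertainty relation along each history}

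After a non-Gaussian measurement the posterior of $\alpha$ is no longer Gaussian. The next two lemmas show that it is a Gaussian times the squared norm of an entire function, and that this is enough.

\begin{lemma}\label{lem:lik}
Let the input be $|\alpha\rangle$ with $\alpha=\mu'+u$, where $\mu'$ is fixed and $u$ ranges over a finite-dimensional space. With respect to a measure not depending on $u$, the record $y=(y_1,\dots,y_j)$ has a density $e^{-\Lambda_j}\|F_y(u)\|^2$, where $F_y$ is an entire function with values in a Hilbert space.
\end{lemma}

The proof is in the Appendix.

\begin{lemma}\label{lem:unc}
Let $P>0$ be a $d\times d$ matrix. Let $u\in\mathbb{C}^d$ have a density proportional to $\|F(u)\|^2e^{-u^\dagger Pu}$, with $F$ entire. For every linear map $C$ into a Hilbert space and every vector $e$ in that space,
\[
\E \exp(-\|Cu+e\|^2)\leq\det(I+P^{-1}C^\dagger C)^{-1}.
\]
\end{lemma}

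\begin{proof}
If $u_0$ minimizes $\|Cu+e\|$, then $\|Cu+e\|\geq\|C(u-u_0)\|$. Translating by $u_0$ preserves the form of the density, since terms linear in $u$ can be absorbed into $F$. So assume $e=0$. A linear change of variables then gives $P=I$ and $C^\dagger C=\operatorname{diag}(x_1,\dots,x_d)$. Write $F(u)=\sum_pF_pu^p$ with multi-indices $p$. The monomials are orthogonal for both Gaussian weights, so the expectation equals
\[
\frac{\sum_p\|F_p\|^2\,p!\prod_i(1+x_i)^{-p_i-1}}{\sum_p\|F_p\|^2\,p!}\leq\prod_i(1+x_i)^{-1}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
The case $K=0$ is trivial. Fix $d$ with $n_d>0$, and let $u$ be the component of $\alpha-\mu$ along the first $d$ eigenvectors of $K$. Condition on $\mu'=\alpha-u$, which is independent of $u$. All matrices below are compressed to this $d$-dimensional space. Define
\[
P_j=K^{-1}+(1+\lambda)\sum_{i\leq j}C_i^\dagger C_i,\qquad
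U_j=e^{-\lambda\Lambda_j}\det(KP_j)^{\lambda/(1+\lambda)}.
\]
Then $U_0=1$, and both $C_j$ and $P_j$ are determined by $y_{<j}$.

By Lemma \ref{lem:lik}, the density of $u$ given $y_{<j}$, multiplied by $e^{-\lambda\Lambda_{j-1}}$, has the form $\|F(u)\|^2e^{-u^\dagger P_{j-1}u}$. Apply Lemma \ref{lem:unc} with $C=\sqrt\lambda\,C_j$, and write $X=P_{j-1}^{-1/2}C_j^\dagger C_jP_{j-1}^{-1/2}$. This gives
\[
\E[U_j\mid y_{<j}]\leq\E[U_{j-1}\mid y_{<j}]\,
\frac{\det(I+(1+\lambda)X)^{\lambda/(1+\lambda)}}{\det(I+\lambda X)}.
\]
The ratio is at most one, because $(1+(1+\lambda)x)^{\lambda/(1+\lambda)}\leq1+\lambda x$ for $x\geq0$. Hence $\E U_J\leq1$.

By \eqref{eq:passive},
\[
K^{1/2}P_JK^{1/2}\geq I+K-K^{1/2}B^\dagger BK^{1/2}\geq I .
\]
The subtracted matrix has rank at most $M$. By interlacing, the $i$th largest eigenvalue of the middle matrix is at least $1+n_{i+M}$ for $i\leq d-M$. So $\det(KP_J)\geq\prod_{M<i\leq d}(1+n_i)$ along every history. Averaging over $\mu'$ and letting $d$ increase to the rank of $K$ proves \eqref{eq:exp}. Jensen's inequality gives $\E\Lambda\geq L/(1+\lambda)$, and we let $\lambda\to0$.
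\end{proof}

\subsection{The capture rate for stationary light}

For thermal light, $\mu=0$ and $\Gamma=K$. Theorems \ref{thm:wehrl} and \ref{thm:converse} give
\[
\sum_{i\geq2}\ln(1+n_i)\leq\ell_1\leq\lres\leq\sum_{i\geq1}\ln(1+n_i).
\]
The two sides differ by the contribution of one mode, which is negligible for a long exposure.

\begin{corollary}
Let stationary thermal light with a bounded, integrable occupation spectrum $n(\omega)$ be incident during $[0,T]$. As $T\to\infty$, the supremum of the mean number of photons captured per unit time converges to
\begin{equation}
\int_{-\infty}^{\infty}\bigl[n(\omega)-\ln(1+n(\omega))\bigr]\frac{d\omega}{2\pi}. \label{eq:rate}
\end{equation}
This holds both for the single resonator with heterodyne feedback and for adaptive passive absorbers with any fixed number $M\geq1$ of storage modes.
\end{corollary}

\begin{proof}
The coherence operator $\Gamma_T$ is the compression to $[0,T]$ of the convolution operator with symbol $n$. Thus $\Tr\Gamma_T=T\int n\,d\omega/2\pi$ and $\|\Gamma_T\|\leq\sup n$. Both optimal losses lie within $M\ln(1+\sup n)$ of $\ln\det(I+\Gamma_T)$. For bounded integrable $n\geq0$, the continuous Szeg\H{o} theorem \cite{GS58} gives $T^{-1}\ln\det(I+\Gamma_T)\to\int\ln(1+n)\,d\omega/2\pi$.
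\end{proof}

By Theorem \ref{thm:wehrl}, the rate \eqref{eq:rate} is also achievable for any other known field state with the same coherence operators. So thermal light is the hardest case for its spectrum. Without feedback the rate is zero, since $M$ modes then collect at most $M\sup n$ photons in total.

As an example, take the Lorentzian line $n(\omega)=n_0/(1+\omega^2/\kappa^2)$. The incident flux is $\kappa n_0/2$ and the least loss rate is $\kappa(\sqrt{1+n_0}-1)$. The best captured fraction is therefore $(\sqrt{1+n_0}-1)/(\sqrt{1+n_0}+1)$, which equals one half at $n_0=8$.

\section{Capturing $N$ photons with an unknown wavepacket}
\label{sec:fock}

Let $\Xi$ be a set of normalized wavepackets. The absorber may depend on $N$ and $\Xi$, but not on $\xi\in\Xi$. Define $\lres(N,\Xi)$ and $\ell_1(N,\Xi)$ as the infimum of $\sup_{\xi\in\Xi}\ell(|N_\xi\rangle)$ over feedback laws and over adaptive passive absorbers with one storage mode, respectively.

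\begin{theorem}\label{thm:fock}
As $N\to\infty$, both $\lres(N,\Xi)$ and $\ell_1(N,\Xi)$ have the following asymptotics.
\begin{enumerate}
\item[(a)] If $\Xi$ is the unit sphere of a subspace of dimension $d\geq2$, they equal
\[
(1+o(1))\,(d-1)\ln(1+N/d),
\]
uniformly in $d$ and in the subspace.
\item[(b)] Fix $T,\Omega>0$. If $\Xi$ consists of the normalized $\xi\in H^1(0,T)$, extended by zero, with $\int_0^T|\dot\xi|^2dt\leq\Omega^2$, they equal
\[
(1+o(1))\,\bigl(12\,\Omega^2T^2N/\pi^2\bigr)^{1/3}.
\]
\end{enumerate}
\end{theorem}

In case (a) we write $L_0=(d-1)\ln(1+N/d)$. This increases with $d$, so $L_0\geq\ln(1+N/2)$. In case (b) we expand $\xi$ in the orthonormal cosine basis of $L^2(0,T)$. The constraint becomes $\sum_{k\geq0}k^2|\xi_k|^2\leq S^2$ with $S=\Omega T/\pi$. With $R=(3NS^2/2)^{1/3}$, the claimed loss is $(1+o(1))2R$.

\subsection{Upper bounds}

In both cases $\Xi$ is compact. By \eqref{eq:cont}, the functions $\xi\mapsto\ell(|N_\xi\rangle)$ are equicontinuous, so $\Xi$ may be replaced by a finite net with arbitrarily small error. The loss vectors of randomized laws on this net form a convex set. By the minimax theorem, it suffices to bound $\lres(\rho)$ uniformly over mixtures $\rho$ of the states $|N_\xi\rangle$, $\xi\in\Xi$.

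\emph{Case (a).} By \eqref{eq:cont}, we may replace the subspace by a nearby $d$-dimensional space of step functions, so that $\rho$ is elementary. For any $N$-photon state of $d$ modes, $|z|^2$ has the gamma distribution with shape $N+d$ under $Q$. The entropy is largest when the direction of $z$ is uniform, that is, when $Q(z)=|z|^{2N}e^{-|z|^2}(d-1)!/(N+d-1)!$. With $\psi$ the digamma function, Stirling's formula gives
\begin{equation}
W(\rho)\leq N-N\psi(N+d)+\ln\frac{(N+d-1)!}{(d-1)!}=(d-\tfrac12)\ln(1+N/d)+O(1). \label{eq:Wfock}
\end{equation}
The implied constants in this subsection are absolute.

The extra half in \eqref{eq:Wfock} is recovered from the term $\E W(\sigma_y)$. Let $\sigma$ be a one-mode state with at most $N$ photons and mean photon number $N-s$. Apply the Cauchy--Schwarz inequality to each pure component, and use $|\langle n|z\rangle|^2\leq(1+n)^{-1/2}$ for $n\geq N/2$ and $\sum_n|\langle n|z\rangle|^2=1$ for the other terms. This gives
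\[
\langle z|\sigma|z\rangle\leq(1+s)\sum_{n\leq N}\frac{|\langle n|z\rangle|^2}{1+N-n}\leq(1+s)\,O\Bigl(\frac{\ln N}{\sqrt N}\Bigr).
\]
Since $W(\sigma)\geq-\ln\sup_z\langle z|\sigma|z\rangle-1$, Jensen's inequality yields
\[
\E W(\sigma_y)\geq\tfrac12\ln N-\ln\ln N-\ln(1+\ell)-O(1).
\]
The law of Proposition \ref{prop:elem} therefore satisfies $\ell\leq L_0+\ln\ln N+\ln(1+\ell)+O(1)$. Hence $\ell\leq L_0+O(\ln L_0)$.

\emph{Case (b).} Theorem \ref{thm:wehrl} and Hadamard's inequality give $\lres(\rho)\leq\sum_k\ln(1+\Gamma_{kk})$. Here $\Gamma_{00}\leq N$ and $\sum_kk^2\Gamma_{kk}\leq NS^2$. For $x\geq0$ and $k\geq1$,
\[
\ln(1+x)-xk^2/R^2\leq G(k/R),
\]
where $G(t)=t^2-1-2\ln t$ for $t<1$ and $G(t)=0$ otherwise. The function $G$ is nonincreasing with integral $4/3$. So for every $N$,
\begin{equation}
\lres(N,\Xi)\leq\ln(1+N)+NS^2/R^2+4R/3=2R+\ln(1+N). \label{eq:smooth}
\end{equation}

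\subsection{Lower bounds}

Fock states are not mixtures of coherent states, so Theorem \ref{thm:converse} does not apply directly. Fix an absorber with one storage mode, and let
\[
g=\sum_j\|C_j\xi\|^2\in[0,1]
\]
be the released fraction of the wavepacket. Let $\E_{n,\xi}$ average over the record when the input is $|n_\xi\rangle$. A coherent state $|\sqrt s\,e^{\imath\varphi}\xi\rangle$ with uniform phase $\varphi$ is a Poisson mixture of these inputs, and its loss is $s$ times the mean of $g$. Comparing powers of $s$ gives
\begin{equation}
\ell(|N_\xi\rangle)=N\,\E_{N-1,\xi}\,g. \label{eq:palm}
\end{equation}
The next lemma uses the fact that a weak reflection from a Fock state is nearly Poissonian.

\begin{lemma}\label{lem:transfer}
For each $N$, let $\alpha$ be Gaussian as in Theorem \ref{thm:converse}, with $\|\mu\|^2+\Tr K=N$, and put $L=\sum_{i\geq2}\ln(1+n_i)$. Let $\Xi$ be invariant under global phases; it may depend on $N$. Suppose that
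\[
L\to\infty,\qquad L(1+\|K\|)/N\to0,\qquad \Pr(\alpha/\|\alpha\|\in\Xi)\to1 .
\]
Then $\ell_1(N,\Xi)\geq(1-o(1))L$.
\end{lemma}

\begin{proof}
Multiply $\alpha$ by an independent uniform phase. The bound \eqref{eq:exp} holds for each phase, and hence for the average. Put $s=\|\alpha\|^2$ and let $\xi$ be $\alpha/\|\alpha\|$ up to phase. Given $s$ and $\xi$, the input is the Poisson mixture above, and $\Lambda=sg$. Moreover $\E s=N$ and
\[
\operatorname{Var}s=2\langle\mu,K\mu\rangle+\Tr K^2\leq2N\|K\| .
\]
Fix $\epsilon>0$, and set $\lambda=\epsilon/L$, $g_0=L/(\epsilon N)$ and $f=\min(g/g_0,1)$. Then $g_0\to0$ and $1-e^{-\lambda\Lambda}\leq f+|s/N-1|$. So \eqref{eq:exp} gives
\begin{equation}
\E f\geq1-e^{-\epsilon}-o(1). \label{eq:Ef}
\end{equation}
All error terms here are uniform in the absorber.

Now fix $\xi$. Since $C_{j+1}$ is known after round $j$, we can evaluate $f$ while running only those rounds for which $\sum_{i\leq j}\|C_i\xi\|^2\leq g_0$. For the input $|z\xi\rangle$, the light released in these rounds can be prepared by adaptive passive optics from a single mode in the state $|\sqrt{g_0}\,z\rangle$. Coherent states determine measurements. Hence, for every input state of the mode $\xi$, the mean of $f$ is the expectation of one fixed operator between $0$ and $I$ in that state attenuated with transmissivity $g_0$.

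Attenuation turns $|(N-1)_\xi\rangle$ into the number mixture $\mathrm{Bin}(N-1,g_0)$, and turns the Poisson input into $\mathrm{Poi}(sg_0)$. The total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poi}(np)$ is at most $p$ \cite{BH84}. The distance between $\mathrm{Poi}(t)$ and $\mathrm{Poi}(t')$ is at most $|t-t'|$ by coupling, and at most $|\sqrt t-\sqrt{t'}|$ by the Hellinger bound. So the two means of $f$ differ by at most $2g_0+\sqrt{g_0}\,|\sqrt s-\sqrt N|$. On average this is at most $2g_0+\sqrt{2g_0\|K\|}=o(1)$.

The event $\xi\notin\Xi$ also contributes $o(1)$, since $f\leq1$. By \eqref{eq:palm}, \eqref{eq:Ef} and $g\geq g_0f$,
\[
\sup_{\xi\in\Xi}\ell(|N_\xi\rangle)\geq\frac L\epsilon\bigl(1-e^{-\epsilon}-o(1)\bigr).
\]
Let $N\to\infty$ and then $\epsilon\to0$.
\end{proof}

\emph{Case (a).} Put $x=N/d$. By passing to subsequences, it suffices to treat the case $x\to\infty$ and the case where $x$ is bounded.

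If $x\to\infty$, take $K=\kappa I$ on the subspace with $\kappa=x/(\ln x)^2$, and take $\mu$ in the subspace with $\|\mu\|^2=N-d\kappa$. Then $L=(d-1)\ln(1+\kappa)=(1-o(1))L_0$, and $L(1+\kappa)/N\leq(1+\kappa)\ln(1+\kappa)/x\to0$. Lemma \ref{lem:transfer} gives the claim.

If $x\leq x_0$, let $\tau$ be thermal light with occupation $x$ in each of the $d$ modes. Let $\bar\rho$ be the uniform mixture of the states $|N_\xi\rangle$. This is $\tau$ conditioned on having $N$ photons, so $p\bar\rho\leq\tau$ with
\[
p=\frac{d}{N+d}\binom{N+d}{N}\Bigl(\frac N{N+d}\Bigr)^N\Bigl(\frac d{N+d}\Bigr)^d\geq\frac1{(1+x)\sqrt{8N}}
\]
by Stirling's bounds.

Let $\hat n$ be the final photon number of the storage mode. For the input $\tau$, given $\alpha$ and the record, it is Poisson with mean $\|\alpha\|^2-\Lambda$. When $\lambda x<1$, weighting the Gaussian law by $e^{\lambda\|\alpha\|^2}$ multiplies its mass by $(1-\lambda x)^{-d}$ and raises the occupation to $x/(1-\lambda x)\geq x$. So \eqref{eq:exp} gives
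\[
\E_\tau(1+\lambda)^{\hat n}=\E e^{\lambda(\|\alpha\|^2-\Lambda)}\leq(1-\lambda x)^{-d}e^{-\lambda L_0/(1+\lambda)} .
\]
Using $p\bar\rho\leq\tau$ and Jensen's inequality,
\[
(N-\ell(\bar\rho))\ln(1+\lambda)\leq-\ln p-d\ln(1-\lambda x)-\frac{\lambda L_0}{1+\lambda}.
\]
The choice $\lambda=N^{-1/2}$ gives $\ell(\bar\rho)\geq L_0-O(\sqrt N\ln N)$, with a constant depending only on $x_0$. Since $L_0\geq N\ln(1+x_0)/(2x_0)$, this is $(1-o(1))L_0$.

\emph{Case (b).} Fix $\delta\in(0,1)$. Let $K$ be diagonal in the cosine basis, with entries $(1-\delta)(R^2/k^2-1)$ for $\delta R\leq k\leq R$ and zero otherwise. Let $\mu$ be constant on $[0,T]$, with $\|\mu\|^2=N-\Tr K$. Then $\|K\|\leq\delta^{-2}$ and $\|\alpha\|^2/N\to1$ in probability.

The variable $\sum_kk^2|\alpha_k|^2$ has mean at most $(1-\delta)2R^3/3=(1-\delta)NS^2$, and variance at most $R^5=o(N^2)$. Hence $\alpha/\|\alpha\|\in\Xi$ with probability tending to one. Also
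\[
\frac LR\to\int_\delta^1\ln\bigl(1+(1-\delta)(t^{-2}-1)\bigr)dt .
\]
Lemma \ref{lem:transfer} applies, and the integral tends to $2$ as $\delta\to0$. Since $\ell_1\leq\lres$, this completes the proof of Theorem \ref{thm:fock}. \qed

\subsection{A numerical example and the case of a single photon}

Consider class (b) with $\Omega T=10\pi$ and $N=10^6$. The class contains the eleven orthonormal cosines with $k\leq10$. So any absorber with one storage mode and no feedback loses more than $9\times10^5$ photons on one of them. By \eqref{eq:smooth}, there is one randomized heterodyne feedback law whose mean loss is below $1077$ photons for every wavepacket in the class.

For $N=1$, feedback does not help. By \eqref{eq:palm}, the loss is then computed from the record produced by the vacuum, which does not depend on $\xi$. By \eqref{eq:passive}, its average over the unit sphere of a $d$-dimensional space is at least $1-1/d$.

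A single photon can nevertheless be captured if it travels with a pilot pulse. Suppose that a second channel carries $N-1$ photons with the same unknown wavepacket. Run a feedback law on the pilot, and apply the same $\gamma(t)$ to a second resonator that receives the single photon. That photon escapes with probability $\E_{N-1,\xi}\,g=\ell(|N_\xi\rangle)/N$. For the laws of Theorem \ref{thm:fock}, this is at most $(1+o(1))(d-1)N^{-1}\ln(1+N/d)$ in case (a) and $O(N^{-2/3})$ in case (b). The photon need not be delayed while the pilot is measured.

\section{Conclusion}
\label{sec:concl}

We have shown that a single tunable resonator can learn a wavepacket from its own reflection. With heterodyne feedback, the number of photons spent in doing so is the excess Wehrl entropy of the input, to within $\ln(1+N)$. For stationary thermal light and for the two classes of Fock states in Theorem \ref{thm:fock}, this device is asymptotically optimal among adaptive passive absorbers with arbitrary measurements.

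The results count captured photons, and do not assert that arbitrary superpositions of photon numbers are preserved. Each feedback law has a bounded coupling, but the bound and the sampling rate grow as the optimum is approached. The worst-case laws of Section \ref{sec:fock} come from a minimax argument and are not given in closed form. The lower bounds do not cover devices that apply gain, squeezing or nonlinear interactions to the light they retain.

\appendix
\section*{Appendix: Proof of Lemma \ref{lem:lik}}

The observer's first $j$ measurements together form a positive operator-valued measure $E(dy)$ on the finitely many modes that it has received. Let $\nu(dy)=\Tr\tau E(dy)$, where $\tau$ is a faithful product state of these modes. The Fock matrix elements $\langle p|E(dy)|q\rangle$ have densities $e_{pq}(y)$ with respect to $\nu$. These form a positive semidefinite matrix for almost every $y$, so $e_{pq}(y)=\langle v_p(y),v_q(y)\rangle$ for some Hilbert space vectors $v_p(y)$.

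Since $\int\|v_p\|^2d\nu=1$, the sum $\sum_p\|v_p(y)\|^2t^{|p|}/p!$ is almost surely finite for all $t>0$. Hence
\[
G_y(\beta)=\sum_pv_p(y)\,\beta^p/\sqrt{p!}
\]
is entire, and $\langle\beta|E(dy)|\beta\rangle=e^{-|\beta|^2}\|G_y(\beta)\|^2\nu(dy)$.

This density factors into the conditional densities of the successive outcomes, and the $i$th factor depends only on the amplitudes received up to round $i$. The factorization follows from countably many identities between the matrix elements for successive rounds, so it holds for all $\beta$ outside a single null set of records. With feedback, the amplitudes in round $i$ are determined by $\alpha$ and $y_{<i}$. The density of the record is therefore obtained by substituting $\beta=\beta(y,\alpha)$, which is linear in $\alpha$ for fixed $y$.

Finally, let $\eta=\eta(y,\alpha)$ be the amplitude of the discarded modes, so that $\Lambda_j=|\beta|^2+\|\eta\|^2$. The exponential vector $\mathbf e(\eta)=\bigoplus_m\eta^{\otimes m}/\sqrt{m!}$ is entire in $u$ and has squared norm $e^{\|\eta\|^2}$. The function $F_y(u)=G_y(\beta)\otimes\mathbf e(\eta)$ has the required properties. \qed

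\end{document}
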